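# A Sharp Worst-Case Sample Size for Binary Covariate-Adjusted Tensor Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The CATCH method of Pan, Mai and Zhang predicts a label from a tensor and a few covariates by penalized discriminant analysis. Its theory requires an irrepresentable condition and $n\gg d^2\log p$, where the tensor has $p$ entries, $d$ of them discriminative. We determine the worst-case sample size of the method for two balanced classes, standardized entries, fixed class separation and a fixed number of covariates. The role of $d^2$ is taken by an explicit quantity $\Gamma$. It is $d$ divided by the smallest eigenvalues of the $\log_2 d$ worst-conditioned modes, or of all $M$ modes if there are fewer.

Let $\Delta$ and $\Delta_U$ be the Mahalanobis distances due to the tensor and to the covariates. Under an effective-rank condition, the fitted tensor direction is informative above

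$$n=2(4+\Delta_U^2)\,\Gamma\log p/\Delta^2 .$$

Below this value we construct models in which it is uninformative for every tuning parameter. The construction needs equal even side lengths, $p$ superpolynomial in $n$, and $d$ a power of two or a multiple of $2^M$. As a consequence, $n\gg d^2\log p$ ensures Bayes consistency at all tensor orders if and only if the common lower bound on the mode-wise eigenvalues is at least $1/2$. The main tool is a sharp $\ell_1$ inequality for sparse tensors.

**Key Words:** Kronecker product; LASSO; linear discriminant analysis; lower bound; phase transition; tensor classification.

# 1 Introduction

Imaging studies often record a tensor for each subject, together with covariates such as age. Pan, Mai and Zhang (2019) proposed CATCH for classifying such data. The method regresses the covariates out, estimates one covariance matrix per mode, and fits a sparse discriminant tensor by a penalized quadratic criterion. They prove selection and risk consistency under an irrepresentable condition, with a penalty level much larger than $\{d^2\log(pd)/n\}^{1/2}$. The constants in their Lemmas F.3 and F.4 grow exponentially with the order $M$. In this article, we ask how much of this is needed for classification.

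Much is known when the covariance is well conditioned. For vector predictors, Kolar and Liu (2015) reduced the sample size for variable selection to order $d\log p$, and Cai and Zhang (2019) showed that the minimax excess risk has order $d\log p/n$. Min, Mai and Li (2023) obtained optimal rates for tensor discriminant analysis. These results do not identify the exact cost of correlation. That cost matters for tensors, because the eigenvalues of the modes multiply. Exact boundaries are known in rare and weak feature models (Ingster, Pouet and Tsybakov 2009; Fan, Jin and Yao 2013), but they concern other classifiers, and identity or sparse precision matrices.

It is also known that correlation can hurt the LASSO. Jin, Zhang and Zhang (2014) and Zhang, Wainwright and Jordan (2017) use designs made of $2\times2$ blocks, within which the signal cancels. Bellec (2018) separates the failure of small penalties through noise from that of large penalties through bias. Our lower bound uses both ideas. The new question is how much cancellation a Kronecker product permits.

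Bounds from Kronecker compressed sensing (Duarte and Baraniuk 2012; see also Jokar and Mehrmann 2009) lose a factor for every mode. Lovett and Zhang (2015) and De, Saks and Tang (2016) give dimension-free bounds for the noise operator on sparse functions on the hypercube. Those bounds are in a different norm and do not identify sharp exponents.

We make three contributions, under the assumptions of Section 2.1.

1. We bound the $\ell_1$ norm of a sparse tensor by its Mahalanobis norm. Only the worst $\log_2d$ modes enter the bound, whatever the order. The constant is exact when $d$ is a power of two or a multiple of $2^M$.
2. We show that this constant gives the worst-case threshold of CATCH in ultra-high dimensions, including its leading factor and the cost of covariate adjustment. The analysis uses the estimated covariance and needs no irrepresentable condition.
3. For ultra-high dimensional cubical tensors of fixed order, with even sides, bounded mode-wise eigenvalues and $d\to\infty$, we find the exact worst-case limiting error.

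Section 2 gives the model and the inequality, and Section 3 recalls the estimator. Section 4 states the statistical results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials that follow.

## 1.1 Some notation

We identify a tensor $f\in\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization in $\mathbb R^p$, where $p=\prod_mp_m$. Its mode-$m$ matricization is $f_{(m)}$, and $\|f\|_0$ counts its nonzero entries. We write $\Sigma=\Sigma_M\otimes\cdots\otimes\Sigma_1$ and $\|f\|_\Sigma^2=f^\top\Sigma f$. For a matrix, $\|\cdot\|$ is the spectral norm. The standard normal distribution function is $\Phi$.

# 2 The Model and the Effective Sparsity

## 2.1 The model assumptions

Let $Y\in\{1,2\}$ have equal class probabilities, and let $U\in\mathbb R^q$. The CATCH model is

$$U\mid(Y=k)\sim N(\phi_k,\Psi),\qquad X\mid(U,Y=k)\sim N(\mu_k+\alpha U,\Sigma),\tag{2.1}$$

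where $\alpha\in\mathbb R^{p\times q}$ is unrestricted. The case $q=0$ is allowed. Put

$$\delta=\mu_2-\mu_1,\quad B=\Sigma^{-1}\delta,\quad\gamma=\Psi^{-1}(\phi_2-\phi_1),\quad\Delta=\|B\|_\Sigma,\quad\Delta_U^2=\gamma^\top\Psi\gamma .$$

We observe $n/2$ independent subjects from each class and let $n,p\to\infty$. Throughout, $M\ge2$ and $p_m\ge2$. The quantities $q,\phi_1,\phi_2,\Psi$ and $\Delta>0$ are fixed, and everything else may depend on $n$. We use two conditions.

**(C1)** Each $\Sigma_m$ has unit diagonal and smallest eigenvalue at least $a_m$, where $0<a_1\le\cdots\le a_M\le1$.

**(C2)** The support $\mathcal D$ of $B$ has at most $d$ elements.

We measure the value of a direction $f$ by

$$S(f)=|\delta^\top f|/\|f\|_\Sigma,\qquad S(0)=0 .$$

Equivalently, $S(f)^2=\Delta^2-\min_c\|cf-B\|_\Sigma^2$. Within each class, $U$ and $f^\top(X-\alpha U)$ are independent and normal. Hence the lowest error of any rule based on $(U,f^\top X)$ is $\mathcal R\{S(f)^2\}$, where

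$$\mathcal R(x)=\Phi\Big(-\tfrac12\sqrt{\Delta_U^2+x}\Big).\tag{2.2}$$

The Bayes error is $\mathcal R(\Delta^2)$, and the covariates alone give $\mathcal R(0)$.

## 2.2 The effective sparsity

Define

$$\Gamma=\Gamma(d)=d\prod_{m=1}^Ma_m^{-\theta_m},\qquad\theta_m=\min\{1,(\log_2d-m+1)_+\}.\tag{2.3}$$

Call $d$ *regular* if it is a power of two or a multiple of $2^M$. In that case $\Gamma=d/(a_1\cdots a_\ell)$, where $\ell=\min(M,\log_2d)$.

**Theorem 1.** *Under (C1), every tensor with $\|f\|_0\le d$ satisfies*

$$\|f\|_1^2\le\Gamma(d)\,\|f\|_\Sigma^2 .\tag{2.4}$$

*In particular, if all $a_m\ge a$, then $\|f\|_1^2\le d^{\log_2(2/a)}\|f\|_\Sigma^2$ for every order and all side lengths.*

The next example attains equality.

**Example 1.** Let $d\le p$ be regular and let all $p_m$ be even. For $m\le\ell$, take $\Sigma_m$ block diagonal with blocks

$$\begin{pmatrix}1&1-a_m\\1-a_m&1\end{pmatrix}.$$

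For $m>\ell$, take $\Sigma_m=I$. The tensor splits into independent cubes of $2^\ell$ entries each. Let $F$ equal the checkerboard $(1,-1)^{\otimes\ell}$ on $d/2^\ell$ of these cubes, and zero elsewhere. Then

$$\Sigma F=(d/\Gamma)F,\qquad\|F\|_1=d,\qquad\|F\|_\Sigma^2=d^2/\Gamma .\tag{2.5}$$

For $d\ge2^M$, Theorem 1 follows from the Cauchy–Schwarz inequality. Its content is that, for $d<2^M$, nothing is gained by spreading the support over more modes.

The theorem contains the edge-isoperimetric bound for the hypercube (see Hart 1976). To see this, take $2\times2$ factors with correlation $\rho$, and restrict the checkerboard to $d$ vertices that span $e$ edges. Then (2.4) reads $d-2\rho e+O(\rho^2)\ge d(1-\rho)^{\log_2d}$. Letting $\rho\to0$ gives $e\le\frac12d\log_2d$.

# 3 Estimation Procedure

Let $\bar U_k,\bar X_k$ be the class means and $\bar U,\bar X$ the overall means. Let $W$ be the within-class matrix of sums of squares and products of the covariates, and put $v=\bar U_2-\bar U_1$. Least squares in (2.1) gives $\hat\alpha$, the residual tensors $\hat E^i$, and $\hat\delta=\bar X_2-\bar X_1-\hat\alpha v$. With $\nu=n-q-2$, set

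$$\hat\Sigma_m=\frac{p_m}{\nu p}\sum_{i=1}^n\hat E^i_{(m)}(\hat E^i_{(m)})^\top,\qquad\hat\Sigma=\hat\Sigma_M\otimes\cdots\otimes\hat\Sigma_1 .\tag{3.1}$$

For two classes, the CATCH estimate $\hat B_\lambda$ minimizes

$$Q(f)=f^\top\hat\Sigma f-2\hat\delta^\top f+\lambda\|f\|_1 .\tag{3.2}$$

Ties are broken by any measurable function of $(\hat\delta,\hat\Sigma,\lambda)$.

Apart from the correction for degrees of freedom, (3.1) is the unit-variance estimator analyzed in the supplement of Pan, Mai and Zhang (2019, equation F.22). Any other normalization of the factors multiplies $\hat B_\lambda$ by a positive scalar. This changes neither its support nor $S(\hat B_\lambda)$.

With $\hat\gamma=nW^{-1}v$, a new subject is assigned to class 2 when

$$\hat\gamma^\top(U-\bar U)+\hat B_\lambda^\top\{X-\bar X-\hat\alpha(U-\bar U)\}>0 .\tag{3.3}$$

Let $R_n(\lambda)$ be the error of this rule given the training data. The natural scale for $\lambda/2$ is the observable quantity

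$$t_0=(2\tau\log p)^{1/2},\qquad\tau=4/n+v^\top W^{-1}v .$$

# 4 Theory

Our results depend on

$$\kappa_n=\frac{2(4+\Delta_U^2)\,\Gamma\log p}{n},\qquad\omega=\sum_{m=1}^M\omega_m,\qquad\omega_m^2=\prod_{l\ne m}\frac{\|\Sigma_l\|}{p_l}.$$

The number $\omega_m^{-2}$ is the effective number of mode-$m$ fibers per subject. If all $a_m\ge a$, then $\|\Sigma_l\|\le p_l-(p_l-1)a\le(1-a/2)p_l$. Therefore

$$\omega\le M(1-a/2)^{(M-1)/2}.\tag{4.1}$$

For fixed $a$, this is bounded in $M$ and tends to zero as $M\to\infty$. For fixed $M$ and bounded $\|\Sigma_m\|$, we have $\omega\to0$ as soon as two side lengths diverge.

**Theorem 2.** *Assume (C1) and (C2), and take $\lambda=2(1+\eta)t_0$. Suppose that the nonrandom sequence $\eta=\eta_n>0$ is bounded away from zero, that $\omega/\eta\to0$, and that*

$$(1+\eta)^2\kappa_n\to\bar\kappa<\Delta^2 .$$

*Put $S_0=\Delta-\sqrt{\bar\kappa}$. If $d\ge2^M$ for all $n$, put instead $S_0=\sqrt{\Delta^2-\bar\kappa}$.*

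*(a) A minimizer of (3.2) exists with probability tending to one, and*

$$\|\hat B_\lambda-B\|_\Sigma^2\le\Delta^2-S_0^2+o_P(1),\qquad S(\hat B_\lambda)\ge S_0-o_P(1).$$

*(b) Suppose also that $\bar\kappa=0$, or that $\Delta_U=0$, or that $\log(n\|\Sigma\|)=o(\log p)$. Then*

$$R_n(\lambda)\le\mathcal R(S_0^2)+o_P(1).$$

The lower bound uses one more condition.

**(C3)** The side lengths are equal and even, $\log n=o(\log p)$, and $\kappa_n\to\kappa\in(0,\infty)$.

**Theorem 3.** *Assume (C3), let $d$ be regular, and take the covariance of Example 1. There are tensors $B$ with $\|B\|_\Sigma=\Delta$ such that*

$$\sup_{\lambda\ge0}S(\hat B_\lambda)^2\le(\Delta^2-\kappa)_++o_P(1),\qquad\inf_{\lambda\ge0}R_n(\lambda)\ge\mathcal R\{(\Delta^2-\kappa)_+\}-o_P(1).$$

*They have $d$ nonzero entries if $\kappa>\Delta^2$, and $d+1$ otherwise. If $\kappa>\Delta^2$, then with probability tending to one no $\lambda$ selects a nonempty subset of $\mathcal D$.*

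The bound holds for all $\lambda$ at once, so it covers cross-validation and oracle tuning. When $\kappa>\Delta^2$, the example has $\Sigma_{\mathcal D^c\mathcal D}=0$, which is the strongest form of the irrepresentable condition. The two theorems meet at the following threshold.

**Corollary 1.** *Assume (C3) and let $d$ be regular. Consider the parameter sequences that satisfy (C1), (C2) and $\omega\to0$.*

*(a) If $\kappa<\Delta^2$, there is a tuning rule under which $S(\hat B_\lambda)$ is bounded away from zero in probability along every such sequence.*

*(b) If $\kappa>\Delta^2$, there is such a sequence along which $\sup_\lambda S(\hat B_\lambda)\to0$ in probability.*

When $\Delta_U=0$, the worst-case threshold for beating random guessing is therefore

$$n=\frac{8\,d\log p}{a_1\cdots a_\ell\,\Delta^2},\qquad\ell=\min(M,\log_2d).$$

Covariates that separate the classes multiply the threshold for learning the tensor direction by $1+\Delta_U^2/4$. For fixed order, we obtain the whole error curve.

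**Corollary 2.** *Assume (C3), with $M$ fixed and $d\to\infty$. Consider the parameter sequences that satisfy (C1), (C2) and $\|\Sigma_m\|\le C_0$, where $C_0\ge2$ is fixed. Put*

$$R_\kappa=\Phi\Big(-\tfrac12\sqrt{\Delta_U^2+(\Delta^2-\kappa)_+}\Big).$$

*For each $\epsilon>0$, some tuning rule gives $R_n(\lambda)\le R_\kappa+\epsilon+o_P(1)$ along every such sequence. Along one such sequence, $\inf_\lambda R_n(\lambda)\ge R_\kappa-o_P(1)$.*

For unrestricted order, we obtain the exact exponent of $d$.

**Corollary 3.** *Let $a_m=a\in(0,1]$ be fixed, and assume (C1) and (C2). If*

$$d^{\log_2(2/a)}\log p=o(n),$$

*then suitably tuned CATCH attains the Bayes error in the limit, for all orders and side lengths. No smaller exponent has this property. In particular, the condition $d^2\log p=o(n)$ has it if and only if $a\ge1/2$.*

The failure for $a<1/2$ occurs as $M\to\infty$. It does not contradict the bounds of Pan, Mai and Zhang (2019), whose constants depend on $M$ and $\Sigma$.

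# 5 Discussion

Theorem 3 is a lower bound for CATCH, not for all classifiers. To see the difference, let $\tilde\Sigma$ be the unstructured residual covariance, and minimize $f^\top\tilde\Sigma f-2\hat\delta^\top f$ over $\|f\|_0\le d$. If $d\log p=o(n)$, a union bound over supports shows that this criterion equals

$$\|f-B\|_\Sigma^2-\Delta^2+o_P(1)(1+\|f\|_\Sigma^2)$$

uniformly in such $f$. Exhaustive search is thus consistent for every $\Sigma$, and the factor $\Gamma/d$ is the price of the convex penalty. For a three-way tensor with $a_m=0.3$ and $d\ge8$, this factor is about 37.

Several questions remain open. When $d<2^M$, we have not found the best constant for $d$ other than a power of two. In that regime our bounds on $S^2$ also differ for $0<\kappa<\Delta^2$. We have not treated more than two classes, or the sharp constant when $p$ is polynomial in $n$. Finally, we do not know whether a polynomial-time method can avoid the factor $\Gamma/d$.

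# Supplementary Materials

## A Proof for Theorem 1

We argue by induction over the modes and reduce the problem to a scalar inequality. This strategy is familiar on the hypercube (Hart 1976; Kane and Tao 2017).

**Lemma A.1.** *Let $0<a<1$ and $\beta=\log_2(2/a)$. If $\pi_i>0$ sum to one and $b_i>0$, then*

$$a\sum_i\pi_i^{-\beta}b_i^2+(1-a)\Big(2\max_ib_i-\sum_ib_i\Big)_+^2\ge\Big(\sum_ib_i\Big)^2 .\tag{A.1}$$

**Proof of Lemma A.1.** Rescale so that $\sum_ib_i=2$, and put $r=2/(1+\beta)\in(0,1)$. Then $a2^{2/r}=4$ and $\beta r/2=1-r/2$. Hölder's inequality gives

$$\sum_i\pi_i^{-\beta}b_i^2\ge\Big(\sum_ib_i^r\Big)^{2/r}.$$

If all $b_i\le1$, then $\sum_ib_i^r\ge2$, and (A.1) follows.

Otherwise $\max_ib_i=1+\sqrt u$ for some $u\in(0,1]$. By subadditivity of $b\mapsto b^r$, the left side of (A.1) is at least $4\psi(u)+4(1-a)u$, where

$$\psi(u)=\Big\{\frac{(1+\sqrt u)^r+(1-\sqrt u)^r}{2}\Big\}^{2/r}.$$

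Since $\psi(0)=1$ and $\psi(1)=a$, it suffices to show that $\psi$ is concave.

Write $\sqrt u=\tanh x$, so that $1\pm\sqrt u=e^{\pm x}/\cosh x$. Differentiation gives

$$-\psi'(u)=\frac{\cosh(rx)^{2/r-1}\sinh\{(1-r)x\}}{\sinh x}.$$

The logarithmic derivative of the right side with respect to $x$ is

$$(2-r)\tanh(rx)-\big[\coth x-(1-r)\coth\{(1-r)x\}\big].\tag{A.2}$$

Let $\chi(y)=(y\coth y)'=\coth y-y/\sinh^2y$. For $y>0$,

$$\chi(y)-\tanh y=\frac{\tanh y-y}{\sinh^2y}\le0 .$$

The bracket in (A.2) equals $\int_{1-r}^1\chi(cx)\,dc$. It is therefore at most $r\tanh x$, which is at most $\tanh(rx)$ by concavity of $\tanh$. Hence (A.2) is nonnegative, and $\psi$ is concave. □

**Proof of Theorem 1.** Suppose first that every factor has smallest eigenvalue at least $a$. If $a=1$, then $\Sigma=I$ and the claim is the Cauchy–Schwarz inequality. So let $a<1$.

We prove a stronger statement, in which the entries $f_x$ are vectors in an arbitrary Euclidean space. Set

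$$\|f\|_1=\sum_x\|f_x\|_2,\qquad\mathcal E_M(f)=\sum_{x,y}\Sigma_{xy}\langle f_x,f_y\rangle .$$

We claim that $d^\beta\mathcal E_M(f)\ge\|f\|_1^2$ whenever $f$ has at most $d$ nonzero entries. This is clear for $M=0$, where there is a single entry.

For the induction step, we may assume that $f$ has exactly $d\ge1$ nonzero entries. Write $\Sigma_M=aI+(1-a)C$. The matrix $C$ is positive semidefinite with unit diagonal, so $C_{ij}=\langle u_i,u_j\rangle$ for unit vectors $u_i$.

Let $f^i$ be the nonzero slices of $f$ along mode $M$. Define an array $g$ of order $M-1$ by $g_x=\sum_if^i_x\otimes u_i$. Then

$$\mathcal E_M(f)=a\sum_i\mathcal E_{M-1}(f^i)+(1-a)\,\mathcal E_{M-1}(g).\tag{A.3}$$

Let $f^i$ have $\pi_id$ nonzero entries, and put $b_i=\|f^i\|_1$. The array $g$ has at most $d$ nonzero entries. By the triangle inequality, $\|g\|_1\ge(2\max_ib_i-\sum_ib_i)_+$. Applying the induction hypothesis to each term of (A.3) shows that $d^\beta\mathcal E_M(f)$ is at least the left side of (A.1). This proves the claim.

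Now allow unequal $a_m$. The case $d=1$ is trivial. If $d\ge2^M$, then

$$\|f\|_1^2\le d\|f\|_2^2\le d\|f\|_\Sigma^2/(a_1\cdots a_M).$$

Otherwise put $j=\lceil\log_2d\rceil$ and $a=a_j$. For $m<j$ there is a correlation matrix $C_m$ such that

$$\Sigma_m=a_mI+(1-a_m)C_m\succeq\frac{a_m}{a}\{aI+(1-a)C_m\}.$$

For $m\ge j$, the smallest eigenvalue of $\Sigma_m$ is already at least $a$. Kronecker products preserve the order of positive semidefinite matrices. The first part therefore gives (2.4) with constant

$$d\,a^{-\log_2d}\prod_{m<j}(a/a_m)=\Gamma(d).\qquad\square$$

## B Technical Lemmas for the Proofs of Theorems 2 and 3

We condition on the training covariates throughout. Their class distributions are fixed. By the strong law, we may therefore assume that $W/n\to\Psi$ and $\bar U_k\to\phi_k$. Conclusions in conditional probability then hold unconditionally, by dominated convergence. In particular,

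$$n\tau\to4+\Delta_U^2,\qquad t_0^2\,\Gamma=\{1+o(1)\}\kappa_n .\tag{B.1}$$

Write $\xi=\hat\delta-\delta$ and $A=\hat\alpha-\alpha$. Let $\bar E$ be the overall mean of the regression errors in (2.1).

**Lemma B.1.** *The objects $\xi$, $\bar E$, $A_0=A+\xi v^\top W^{-1}/\tau$ and $\hat\Sigma$ are independent. The first three are centered normal, with*

$$\operatorname{cov}(\xi)=\tau\Sigma,\qquad\operatorname{cov}(\bar E)=\Sigma/n,\qquad\operatorname{cov}(\operatorname{vec}A_0)\preceq W^{-1}\otimes\Sigma .$$

*Moreover, $\Pr(\|\xi\|_\infty\le t_0)\to1$.*

**Proof of Lemma B.1.** By normal linear model theory, the class means $\bar E_1,\bar E_2$ of the errors, the matrix $A$ and the residuals are independent. Also, $\operatorname{vec}A\sim N(0,W^{-1}\otimes\Sigma)$.

We have $\xi=\bar E_2-\bar E_1-Av$ and $\bar E=(\bar E_1+\bar E_2)/2$. The matrix $A_0$ is the residual from regressing $A$ on $\xi$. This gives the distributional claims. The last claim follows from $2p\,\Phi(-\sqrt{2\log p})\to0$. □

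We use the following consequence of Theorem 4 of Koltchinskii and Lounici (2017). Let $g,g_1,\ldots,g_N$ be independent $N(0,V)$ vectors. Let $T$ be the unit ball of a norm, with $x^\top Vx\le1$ on $T$. Put $w=\mathrm E\sup_{x\in T}x^\top g$. Then, for an absolute constant $C$,

$$\mathrm E\sup_{x\in T}\Big|\frac1N\sum_{i=1}^N(x^\top g_i)^2-x^\top Vx\Big|\le C\Big(\frac w{\sqrt N}+\frac{w^2}N\Big).\tag{B.2}$$

**Lemma B.2.** *Fix $\zeta\ge0$. Let $z_m$ be the smallest number such that*

$$|x^\top(\hat\Sigma_m-\Sigma_m)x|\le z_m\big(x^\top\Sigma_mx+\zeta^2\|x\|_1^2\big)\quad\text{for all }x\in\mathbb R^{p_m}.$$

*(a) We have $\mathrm Ez_m\le C(y_m+y_m^2)$, where $C$ is an absolute constant and*

$$y_m^2=\omega_m^2\min(p_m,\zeta^{-2}\log p)/\nu .$$

*(b) With $z=\sum_mz_m$ and $H=e^{z(1+\zeta^2)}$, every tensor $f$ satisfies*

$$|f^\top(\hat\Sigma-\Sigma)f|\le(e^z-1)H\big(\|f\|_\Sigma^2+\zeta^2\|f\|_1^2\big).$$

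**Proof of Lemma B.2.** (a) The residual cross-product matrix has the law of a sum of $\nu$ independent $N(0,\Sigma)$ outer products. Diagonalize $\bigotimes_{l\ne m}\Sigma_l$, whose trace is $p/p_m$. This shows that $\hat\Sigma_m$ has the law of $\sum_ic_ig_ig_i^\top$, where the $g_i$ are independent $N(0,\Sigma_m)$ vectors and

$$\sum_ic_i=1,\qquad0\le c_i\le\omega_m^2/\nu .$$

Put $N=\lfloor\nu/\omega_m^2\rfloor\ge\nu/(2\omega_m^2)$. The vector $(c_i)$ is a convex combination of uniform weight vectors on sets of size $N$. Since $z_m$ is convex in the weights, $\mathrm Ez_m$ is at most the right side of (B.2) with

$$T=\{x:x^\top\Sigma_mx+\zeta^2\|x\|_1^2\le1\}.$$

For this set, $w^2\le p_m$. Also, $w^2\le2\zeta^{-2}\log(2p_m)\le2\zeta^{-2}\log p$.

(b) Let $e_m$ be the quadratic form of $f$ when the first $m$ factors of $\Sigma$ are replaced by their estimates. Let $G$ be the Kronecker product of $\hat\Sigma_l$ for $l<m$ and $\Sigma_l$ for $l>m$. Put $V=f_{(m)}G^{1/2}$. Then

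$$e_m=\operatorname{tr}(V^\top\hat\Sigma_mV),\qquad e_{m-1}=\operatorname{tr}(V^\top\Sigma_mV).$$

The diagonal entries of $\hat\Sigma_l$ are at most $1+z_l(1+\zeta^2)$. Hence all entries of the positive semidefinite matrix $G$ are at most $H$ in absolute value. By Minkowski's inequality,

$$\Big(\sum_j\|V_{\cdot j}\|_1^2\Big)^{1/2}\le\sum_i\|V_{i\cdot}\|_2\le\sqrt H\,\|f\|_1 .$$

Applying the definition of $z_m$ to each column of $V$ gives

$$|e_m-e_{m-1}|\le z_m\big(e_{m-1}+H\zeta^2\|f\|_1^2\big).$$

Iterating, we get $|e_M-e_0|\le\{\prod_m(1+z_m)-1\}(e_0+H\zeta^2\|f\|_1^2)$, which implies (b). □

## C Proofs for Theorems 2 and 3

In both proofs we write $t=\lambda/2$ and $\hat B=\hat B_\lambda$.

**Proof of Theorem 2.** Put $\zeta=\eta t_0$, so that $t=t_0+\zeta$. Define a norm by

$$\|f\|_*^2=\|f\|_\Sigma^2+\zeta^2\|f\|_1^2 .$$

By (B.1), $t^2\Gamma\to\bar\kappa$. Theorem 1 then gives

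$$t\|B\|_1\le\sqrt{\bar\kappa}\,\Delta+o(1).\tag{C.1}$$

Thus $\|B\|_*$ is bounded. So is $\zeta$, because $\Gamma\ge1$.

Since $\zeta^2\ge8\eta^2\log p/n$, the quantities in Lemma B.2 satisfy $\sum_my_m=O(\omega/\eta)=o(1)$. Hence there is $\varepsilon=o_P(1)$ such that

$$|f^\top(\hat\Sigma-\Sigma)f|\le\varepsilon\|f\|_*^2\quad\text{for all }f .\tag{C.2}$$

We work on the event $\|\xi\|_\infty\le t_0$.

*Step 1: existence and boundedness.* By (C.2),

$$Q(f)\ge\|f-B\|_\Sigma^2-\Delta^2+2\zeta\|f\|_1-\varepsilon\|f\|_*^2 .\tag{C.3}$$

Put $L=(\Delta+1)^2$. Since $x^2-2\Delta x\ge2x-L$, the right side is at least $2\|f\|_*-L-\varepsilon\|f\|_*^2$. When $\varepsilon<1/L$, this is positive on the sphere $\|f\|_*=L$. The function $Q$ is convex and $Q(0)=0$. Minimizers therefore exist, and all of them satisfy $\|\hat B\|_*\le L$.

*Step 2: the general bound.* Take $c=1-\sqrt{\bar\kappa}/\Delta$. We have $\xi^\top B=o_P(1)$, so (C.1) and (C.2) give

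$$Q(cB)\le-(\Delta-\sqrt{\bar\kappa})^2+o_P(1).$$

Combining $Q(\hat B)\le Q(cB)$ with (C.3) yields

$$\|\hat B-B\|_\Sigma^2+2\zeta\|\hat B\|_1\le\Delta^2-(\Delta-\sqrt{\bar\kappa})^2+o_P(1).\tag{C.4}$$

*Step 3: the case $d\ge2^M$.* We use the standard compatibility argument (van de Geer and Bühlmann 2009). Put $h=\hat B-B$. The vector $(\hat\delta-\hat\Sigma\hat B)/t$ is a subgradient of the $\ell_1$ norm at $\hat B$. Hence

$$h^\top(\hat\delta-\hat\Sigma\hat B)\ge t(\|\hat B\|_1-\|B\|_1)\ge t(\|h_{\mathcal D^c}\|_1-\|h_{\mathcal D}\|_1).$$

By (C.2) and polarization, the left side is $\xi^\top h-\|h\|_\Sigma^2+o_P(1)$. Since $\|\xi\|_\infty\le t$, we obtain

$$\|h\|_\Sigma^2\le\big(\|\xi_{\mathcal D}\|_2+t\sqrt d\big)\|h\|_2+o_P(1).$$

Here $\|\xi_{\mathcal D}\|_2=O_P(\sqrt{d\tau})=o_P(t\sqrt d)$. In the present case $\Gamma=d/(a_1\cdots a_M)$, so $\sqrt d\|h\|_2\le\sqrt\Gamma\|h\|_\Sigma$. It follows that $\|h\|_\Sigma^2\le\bar\kappa+o_P(1)$.

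Since $S(\hat B)^2\ge\Delta^2-\|\hat B-B\|_\Sigma^2$, Steps 2 and 3 prove (a).

*Step 4: the covariate adjustment.* We show that $A^\top\hat B=o_P(1)$ under each hypothesis in (b). By Lemma B.1 and Step 1,

$$A^\top\hat B=-(\xi^\top\hat B)\,W^{-1}v/\tau+o_P(1),\qquad W^{-1}v/\tau\to\gamma/(4+\Delta_U^2).$$

Also $|\xi^\top\hat B|\le\zeta\|\hat B\|_1/\eta=O_P(1)$. This settles the case $\Delta_U=0$. If $\bar\kappa=0$, then (C.4) gives $\xi^\top\hat B=o_P(1)$, which settles that case too.

Suppose finally that $n\|\Sigma\|=p^{o(1)}$. Let $B_t$ minimize the noiseless criterion $Q_0(f)=\|f-B\|_\Sigma^2+2t\|f\|_1$, and put $u=\Sigma(B-B_t)$. Comparison with $f=0$ shows that $\|B-B_t\|_\Sigma\le\Delta$ and $\|B_t\|_*=O(1)$. Optimality gives $\|u\|_\infty\le t$ and

$$Q_0(f)-Q_0(B_t)=\|f-B_t\|_\Sigma^2+2(t\|f\|_1-u^\top f).$$

Now use $Q(\hat B)\le Q(B_t)$, (C.2) and $\xi^\top B_t=o_P(1)$ to get

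$$\sum_j(t-|u_j|)|\hat B_j|\le\xi^\top\hat B+o_P(1).\tag{C.5}$$

The set $J=\{j:|u_j|>\zeta/2\}$ is nonrandom, and $|J|\le4\|\Sigma\|\Delta^2/\zeta^2\le p^{o(1)}$. Thus $\|\xi_J\|_\infty=o_P(t_0)$, and $\xi_J^\top\hat B_J=o_P(1)$.

Outside $J$ we have $t-|u_j|\ge|\xi_j|+\zeta/2$. Hence (C.5) gives $\zeta\|\hat B_{J^c}\|_1=o_P(1)$. Again $\xi^\top\hat B=o_P(1)$.

*Step 5: the error rate.* For a new subject with regression error $E$, the score in (3.3) equals

$$(\hat\gamma-A^\top\hat B)^\top(U-\bar U)+\hat B^\top(\pm\delta/2+E-\bar E),$$

with the plus sign in class 2. By Lemma B.1, $\hat B^\top\bar E=o_P(1)$. Put $\sigma^2=\Delta_U^2+\|\hat B\|_\Sigma^2$. Given the training data and the class, the score is normal with mean $\pm\frac12(\Delta_U^2+\delta^\top\hat B)+o_P(1)$ and variance $\sigma^2+o_P(1)$.

By (a), $\sigma$ is bounded away from zero in probability, and

$$2(\Delta_U^2+\delta^\top\hat B)=\sigma^2+\Delta_U^2+\Delta^2-\|\hat B-B\|_\Sigma^2\ge2\sigma\sqrt{\Delta_U^2+S_0^2}-o_P(1).$$

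This proves (b). □

**Proof of Theorem 3.** Fix $\Delta_0\in(0,\Delta]$ with $\Delta_0^2<\kappa$. Define $c\in(0,1/4)$ by $\Delta_0/\sqrt\kappa=1-4c$.

Take $F$ from Example 1, with support $\mathcal D_0$, and put $B^0=\Delta_0\sqrt\Gamma F/d$. Let $B^1$ vanish except for one entry, equal to $(\Delta^2-\Delta_0^2)^{1/2}$, in a cube outside $\mathcal D_0$. Such a cube exists because $d\le\Gamma=O(n)=p^{o(1)}$. Set $B=B^0+B^1$. By (2.5) and (B.1),

$$\|B\|_\Sigma=\Delta,\qquad t_0\|B\|_1=O(1),\qquad\|\delta_{\mathcal D_0}\|_\infty=\{1-4c+o(1)\}t_0 .\tag{C.6}$$

*Step 1: events that do not involve $\lambda$.* Let $s$ be the common side length. We have $s\omega_m^2\le2^\ell s^{2-M}$. For large $n$, this gives

$$s\omega_m^2\le16\cdot2^{-M/2}.\tag{C.7}$$

Indeed, for $s\ge4$ this follows from $\ell\le M$. For $s=2$, it follows from $\ell\le\log_2d=o(M)$. Lemma B.2 with $\zeta=0$ now yields

$$\varepsilon:=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|=O_P(n^{-1/2}).\tag{C.8}$$

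Since $\log(2d)=o(\log p)$, we also have $\|\xi_{\mathcal D_0}\|_\infty=o_P(t_0)$.

Choose one entry from each cube on which $B$ vanishes. There are $p^{1-o(1)}$ such entries. At these entries $\delta_j=0$, and the $\xi_j$ are independent $N(0,\tau)$ variables. Each exceeds $(1-c)t_0$ with probability $p^{-(1-c)^2+o(1)}$. Let $J$ be the set of those that do. Since $1-(1-c)^2>c$, we have $|J|\ge p^c$ with probability tending to one.

We work on the event that $|J|\ge p^c$, $\varepsilon\le1/2$ and $\|\xi\|_\infty\le t_0$. On this event, for every $t\ge0$, the minimizer exists and satisfies

$$\|\hat\delta-\hat\Sigma\hat B\|_\infty\le t,\qquad\hat B^\top\hat\Sigma\hat B=\hat\delta^\top\hat B-t\|\hat B\|_1 .\tag{C.9}$$

Put $L=(\log p)^{1/4}$. All remainder terms below are uniform in $t$.

*Step 2: large solutions carry no signal.* Suppose that $\|\hat B\|_\Sigma>L$. If $t\ge t_0$, then (C.9) would give $\frac12\|\hat B\|_\Sigma^2\le\delta^\top\hat B\le\Delta\|\hat B\|_\Sigma$. This is impossible for large $n$, so $t<t_0$. By (C.8) and (C.9),

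$$|\delta^\top\hat B|=|B^\top\Sigma\hat B|\le|B^\top\hat\delta|+t_0\|B\|_1+\varepsilon\Delta\|\hat B\|_\Sigma .$$

The first two terms on the right are $O_P(1)$. Therefore $S(\hat B)\le O_P(1/L)+\varepsilon\Delta=o_P(1)$.

*Step 3: small solutions miss the checkerboard.* Suppose that $\|\hat B\|_\Sigma\le L$. We first show that $t>(1-2c)t_0$. If not, (C.9) gives $(\hat\Sigma\hat B)_j\ge ct_0$ for every $j\in J$. The indicator $\mathbf 1_J$ satisfies $\|\mathbf 1_J\|_\Sigma^2=|J|$, so

$$ct_0|J|\le\mathbf 1_J^\top\hat\Sigma\hat B\le2\sqrt{|J|}\,L .$$

This is impossible for large $n$, because $t_0^2|J|\ge p^{c-o(1)}$.

Let $f$ be $\hat B$ with its entries in $\mathcal D_0$ set to zero. Since $\mathcal D_0$ is a union of cubes, $\|f\|_\Sigma\le L$ and $(\Sigma f)_{\mathcal D_0}=0$. By (C.8),

$$\|(\hat\Sigma f)_{\mathcal D_0}\|_\infty\le\varepsilon L=o_P(t_0).$$

Together with (C.6), this shows that, with probability tending to one,

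$$\|(\hat\delta-\hat\Sigma f)_{\mathcal D_0}\|_\infty\le(1-3c)t_0<t .$$

For any nonzero $w$ supported on $\mathcal D_0$, it follows that

$$Q(f+w)-Q(f)=w^\top\hat\Sigma w-2w^\top(\hat\delta-\hat\Sigma f)+2t\|w\|_1>0 .$$

Hence $\hat B_{\mathcal D_0}=0$. Consequently $\delta^\top\hat B=(B^1)^\top\Sigma\hat B$, and $S(\hat B)^2\le\Delta^2-\Delta_0^2$.

*Step 4: conclusion.* Steps 2 and 3 give

$$\sup_\lambda S(\hat B_\lambda)^2\le\Delta^2-\Delta_0^2+o_P(1).$$

If $\kappa>\Delta^2$, take $\Delta_0=\Delta$, so that $B^1=0$. Otherwise the bound holds for every fixed $\Delta_0\in(0,\sqrt\kappa)$. By a diagonal argument, it also holds along a sequence $\Delta_0\uparrow\sqrt\kappa$ that increases slowly enough. The bound on $R_n$ follows from (2.2), since (3.3) uses $X$ only through $\hat B^\top X$.

Finally, let $\kappa>\Delta^2$, and suppose that $\hat B$ is supported on $\mathcal D=\mathcal D_0$. By (C.9),

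$$\tfrac12\|\hat B\|_\Sigma\le\Delta+(\xi_{\mathcal D}^\top\Sigma_{\mathcal D\mathcal D}^{-1}\xi_{\mathcal D})^{1/2}=\Delta+O_P(\sqrt{d\tau})=O_P(1).$$

Step 3 then applies and gives $\hat B=0$. □

## D Proofs for the Corollaries

**Proof of Corollary 1.** For (a), apply Theorem 2 with a fixed $\eta>0$ such that $(1+\eta)^2\kappa<\Delta^2$. For (b), apply Theorem 3. Its covariance satisfies $\omega\le4M2^{-M/4}s^{-1/2}$ by (C.7), and this tends to zero as $p=s^M\to\infty$. □

**Proof of Corollary 2.** The assumptions give $\omega\to0$ and $\log(n\|\Sigma\|)=o(\log p)$. They also give $d\ge2^M$ for large $n$.

If $\kappa<\Delta^2$, the upper bound follows from Theorem 2(b) with a small fixed $\eta$. If $\kappa\ge\Delta^2$, take $\lambda>2\|\hat\delta\|_\infty$. Then $\hat B_\lambda=0$, and the error tends to $\mathcal R(0)$.

For the lower bound, apply Theorem 3 with the largest multiple $d'$ of $2^M$ that is smaller than $d$. We have $d'+1\le d$ and $\Gamma(d')/\Gamma(d)\to1$. □

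**Proof of Corollary 3.** Put $\beta=\log_2(2/a)$. Since $\Gamma\le d^\beta$, the hypothesis gives $\kappa_n\to0$. By (4.1), $\omega$ is bounded. Theorem 2 with $\eta=\kappa_n^{-1/4}$ therefore applies with $\bar\kappa=0$, and gives Bayes consistency.

For the converse, take $d=2^\ell$, $M=\ell^2$ and all $p_m=2$, and let $\ell\to\infty$. Choose even sample sizes with

$$n\sim(4+\Delta_U^2)\,d^\beta\log p/\Delta^2 .$$

Then $\log n=O(\ell)=o(\log p)$ and $\kappa=2\Delta^2$. By Theorem 3, no tuning gives a limiting error below $\mathcal R(0)$, which exceeds the Bayes error. Yet $d^{\beta'}\log p=o(n)$ for every $\beta'<\beta$. Finally, $\beta\le2$ if and only if $a\ge1/2$. □
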